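# How Many Defendants Violate the Judge Leniency Design? Sharp Bounds and a Finite Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive sharp bounds on the shares of defendants who violate the exclusion and monotonicity assumptions of the judge leniency design. For any ranking of the judges, three families of inequalities describe all the shares that fit the data, whether the instrument and outcome are discrete or continuous. Without a prior ranking, a closed-form index equals the smallest share who violate exclusion when monotonicity holds. The index also determines the smallest share who violate either assumption, up to a factor of two that cannot be improved. The sharp characterization of Coulibaly, Hsu, Mourifié and Wan is the case of zero shares. We also give a finite sample confidence bound and an extension to multivalued treatments.

## 1 Introduction

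We measure how far a data distribution is from a valid judge leniency design by the share of defendants for whom the design must fail. In this design, cases are allocated to judges at random, and differences in the judges' detention rates are used to learn the effect of detention. Two further assumptions are needed. Exclusion says that the judge affects the outcome only through the treatment. Monotonicity says that a stricter judge treats every defendant whom a more lenient judge treats. Neither is likely to hold for every defendant, and Sigstad (2026) documents frequent failures of monotonicity in judicial panels.

Coulibaly, Hsu, Mourifié and Wan (2025, CHMW hereafter) characterize the data that are compatible with the design. Their Theorem 1 shows that the inequalities of Heckman and Vytlacil (2005), restricted to intervals of outcomes, are necessary and sufficient. This settles whether the assumptions can hold for everyone. It does not say for how many defendants they must fail otherwise. The largest violation of an inequality is a poor guide. In Example 1 below, no inequality fails by more than 0.006, yet at least 40 percent of the defendants violate the design.

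In this paper, we answer the quantitative question. Theorem 1 gives, for each ranking of the judges, the exact joint identified set for the share who violate monotonicity and the share who violate at least one assumption. It needs no smoothness, and it matches the full distribution of outcome, treatment and instrument.

Theorem 2 removes the ranking. This step is needed because, once some defendants violate monotonicity, propensity scores may order the judges incorrectly for the others. We show that the smallest sum of the two shares is nevertheless given by a closed-form index. The smallest overall share is NP-hard to compute in general, but the index determines it within a factor of two. Theorem 3 gives a finite sample lower confidence bound for the index, and Theorem 4 covers ordered and partially ordered treatments.

Earlier work falls into two groups. The first asks whether the assumptions hold exactly. It includes Balke and Pearl (1997), Kitagawa (2015) and Mourifié and Wan (2017) for a binary instrument, and Frandsen, Lefgren and Leslie (2023) and CHMW for judges. Kaido and Ponomarev (2026) obtain sharp implications for finitely many treatment and instrument values. Hounyo (2026) shows that errors in ranking judges can distort tests, and builds a test from pairwise inequalities that need no ranking.

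The second group measures violations when the instrument is binary. The closest paper is Kwon and Roth (2024), who sharply bound the share of always-takers affected directly by the instrument, allowing for a bounded share of defiers. Noack (2021) and Duarte (2026) study the sensitivity of treatment effects to such shares. To our knowledge, sharp bounds on these shares were not known for many judges, and they cannot be recovered from pairs of judges. Our formulation follows the contamination model of Horowitz and Manski (1995) and the falsification frontier of Masten and Poirier (2021).

Section 2 sets out the model and the bounds, and Section 3 gives the test. Section 4 contains two examples. Section 5 treats other sets of assumptions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model and Sharp Bounds on Violations

Let $D\in\{0,1\}$ be the treatment, $Y\in\mathbb R$ the outcome, and $Z\in\mathcal Z$ the judge's identity or type. Here $\mathcal Z$ is a Borel subset of a Euclidean space. The data are the measures
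$$Q^d_z(B)=\mathbb P(Y\in B,\ D=d\mid Z=z),\qquad d\in\{0,1\},\ z\in\mathcal Z.$$
We write $|\nu|$ for the total mass of a measure, so $p(z)=|Q^1_z|$ is the propensity score.

A *model* is a probability space of defendants with potential treatments $D_z$ and potential outcomes $Y_d(z)$, jointly measurable in $z$ and the defendant. Let $R$ and $M$ be measurable sets of defendants.

**Assumption 2.1 (Random assignment).** $Z$ is independent of the defendant.

**Assumption 2.2 (Exclusion on $R$).** For defendants in $R$, $Y_d(z)=Y_d$ for all $d$ and $z$.

**Assumption 2.3 (Monotonicity on $M$).** For each pair $z,z'$, either $D_z\le D_{z'}$ almost surely on $M$, or $D_z\ge D_{z'}$ almost surely on $M$.

We maintain Assumption 2.1 throughout. A model then *reproduces the data* if $\mathbb P(Y_d(z)\in B,D_z=d)=Q_z^d(B)$ for all $z,d,B$. For a continuous instrument, matching the law of $(Y,D,Z)$ means that this holds after a null set of judges is deleted. The results apply with $\mathcal Z$ replaced by the remaining set.

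Let $\Theta$ be the set of pairs $(\varepsilon,\mu)$, with $0\le\mu\le\varepsilon\le1$, for which some model reproduces the data and satisfies the three assumptions with
$$R\subseteq M,\qquad \mathbb P(R)\ge1-\varepsilon,\qquad \mathbb P(M)\ge1-\mu.$$
Thus $\mu$ bounds the share who violate monotonicity, and $\varepsilon$ bounds the share who violate at least one assumption. The usual design is the point $(0,0)$. Let $\varepsilon^*=\inf\{\varepsilon:(\varepsilon,\mu)\in\Theta\}$.

A *ranking* is a Borel function $\rho:\mathcal Z\to\mathbb R$. We write $z\preceq z'$ if $\rho(z)\le\rho(z')$. Define $\Theta_\rho$ like $\Theta$, but require $D_z\le D_{z'}$ almost surely on $M$ whenever $z\preceq z'$. Any model satisfying Assumption 2.3 meets this requirement for $\rho(z)=\mathbb P(M,D_z=1)$. Hence $\Theta=\bigcup_\rho\Theta_\rho$.

For a family of finite measures, $\bigwedge_i\nu_i$ denotes the largest measure lying below all of them. For finitely many measures, its density is the minimum of their densities. Given a ranking, define
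$$L^1_z=\bigwedge_{w\succeq z}Q^1_w,\qquad L^0_z=\bigwedge_{w\preceq z}Q^0_w,\qquad \gamma_d(z)=|Q^d_z|-|L^d_z|\ge0. \tag{2.1}$$

The intuition for these quantities is as follows. A defendant in $R$ who is treated by judge $z$ is also treated by every stricter judge, with the same outcome. Such defendants must therefore fit under $L^1_z$. At least a mass $\gamma_1(z)$ of those treated by $z$ lies outside $R$. Likewise, at least a mass $\gamma_0(z')$ of those released by $z'$ lies outside $R$. These two groups are disjoint when $z=z'$. When $z\preceq z'$, they can overlap only in defendants who violate monotonicity. The next theorem shows that this count exhausts the information in the data.

**Theorem 1 (Sharp characterization of the shares of violations).** *Let $\rho$ be a ranking and let $0\le\mu\le\varepsilon\le1$.*

*(i) If $(\varepsilon,\mu)\in\Theta_\rho$, then for all $z\preceq z'$,*
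$$\gamma_1(z)+\gamma_0(z)\le\varepsilon, \tag{2.2}$$
$$\gamma_1(z)+\gamma_0(z')\le\varepsilon+\mu, \tag{2.3}$$
$$p(z)-p(z')\le\mu. \tag{2.4}$$

*(ii) If (2.2)–(2.4) hold for all $z\preceq z'$, then $(\varepsilon,\mu)\in\Theta_\rho$.*

When $\mu=\varepsilon$, inequality (2.2) implies the other two, because $\gamma_d\ge0$ and $p(z)-p(z')\le\gamma_1(z)$. Therefore
$$\varepsilon^*=\inf_\rho\ \sup_z\ \{1-|L^1_z|-|L^0_z|\}. \tag{2.5}$$

We next avoid the search over rankings. Compute $\gamma_0$ and $\gamma_1$ for the ranking $\rho=p$, and set
$$\Gamma=\sup_{p(z)\le p(z')}\{\gamma_1(z)+\gamma_0(z')\},\qquad \Lambda=\sup_z\{\gamma_1(z)+\gamma_0(z)\},\qquad \Lambda_d=\sup_z\gamma_d(z).$$
For a nonempty set $S$ of judges, let
$$A_d(S)=\inf_{z\in S}|Q^d_z|-\Big|\bigwedge_{z\in S}Q^d_z\Big|.$$

**Theorem 2 (Bounds without a prior ranking).** *Let $0\le\mu\le\varepsilon\le1$.*

*(i) If $(\varepsilon,\mu)\in\Theta$, then $\varepsilon+\mu\ge\Gamma$ and $\varepsilon\ge\max\{\Lambda_0,\Lambda_1\}$. If $\varepsilon+\mu\ge\Gamma$ and $\varepsilon\ge\Lambda$, then $(\varepsilon,\mu)\in\Theta$.*

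*(ii) The minimum of $\varepsilon+\mu$ over $\Theta$ is $\Gamma$, attained at $(\Gamma,0)$. Moreover,*
$$\Gamma=\sup_{S_0\cap S_1\ne\emptyset}\{A_1(S_1)+A_0(S_0)\}. \tag{2.6}$$

*(iii) $\Gamma/2\le\varepsilon^*\le\Lambda\le\Gamma$. The constant $1/2$ cannot be increased, even with $\Lambda$ in place of $\Gamma$.*

*(iv) If $Y$ is constant on $\{D=1\}$ or on $\{D=0\}$, then $\Theta=\{(\varepsilon,\mu):\varepsilon\ge\Gamma\}$.*

By part (ii), $\Gamma$ is exactly the smallest share who violate exclusion when monotonicity holds for everyone. Allowing a share $\mu$ to violate monotonicity lowers the required overall share by at most $\mu$. Part (iv) covers outcomes such as pretrial misconduct, which can occur only after release.

There is another case in which the answer is exact. Suppose that the propensity scores of any two judges differ by more than $\mu$. Then (2.4) forces the propensity order, so $(\varepsilon,\mu)\in\Theta$ if and only if $\varepsilon\ge\Lambda$ and $\varepsilon+\mu\ge\Gamma$.

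The following result shows that a simple general formula for $\varepsilon^*$ should not be expected.

**Proposition 1.** *Suppose there are $J$ judges, $Y$ takes $K$ values, and the probabilities are rational. For fixed $K$, $\varepsilon^*$ can be computed in polynomial time. When $K$ is part of the input, computing $\varepsilon^*$ is NP-hard.*

### 2.1 Connection to existing results

#### 2.1.1 The characterization of CHMW

Theorem 2 gives $(0,0)\in\Theta$ if and only if $\Gamma=0$. This says that $Q^1_z\le Q^1_{z'}$ and $Q^0_z\ge Q^0_{z'}$ whenever $p(z)\le p(z')$. It is enough to check these inequalities on half-open intervals. In this case the model that we construct has $D_z=1\{V\le p(z)\}$ with $V$ uniform. Taking the propensity score as the instrument, we recover Theorem 1 of CHMW.

Their proof of sufficiency assumes continuous differentiability on the interior of the support of the propensity score. Ours does not. Keeping the original instrument also captures index sufficiency, the requirement that judges with equal scores have equal distributions (see Carr and Kitagawa, 2021).

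#### 2.1.2 Pairwise restrictions

For two judges with $p(1)<p(2)$,
$$\Gamma=\sup_B\{Q^1_1(B)-Q^1_2(B)\}+\sup_B\{Q^0_2(B)-Q^0_1(B)\}.$$
The two terms are the masses of directly affected always-takers and never-takers in the bounds of Kwon and Roth (2024) under monotonicity. For a set $S$ of two judges, $A_d(S)=0$ is the ranking-free restriction used by Hounyo (2026). Pairs suffice to decide whether $\Gamma=0$, but Example 1 shows that they can miss almost all of $\Gamma$.

## 3 Testing Procedure

Suppose there are $J$ judges. For judge $j$ we observe $n_j$ independent cases, and the samples are independent across judges. We use (2.6), so the judges need not be ranked correctly.

**Algorithm 3.1.**

1. Fix a level $\alpha$. Compute the empirical measures $\hat Q^d_j$ and the margins $e_j=\sqrt{2\log(2J/\alpha)/n_j}$.
2. For a nonempty set $S$ of judges, compute
$$\hat A_d(S)=\Big[\min_{j\in S}\big(|\hat Q_j^d|-e_j\big)-\min_{\mathcal I}\sum_{I\in\mathcal I}\min_{j\in S}\big(\hat Q^d_j(I)+e_j\big)\Big]^+,$$
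where $\mathcal I$ ranges over finite partitions of $\mathbb R$ into intervals.
3. Set $\hat\Gamma=\max_{S_0\cap S_1\neq\emptyset}\{\hat A_1(S_1)+\hat A_0(S_0)\}$.
4. Reject the hypothesis $(\varepsilon,\mu)\in\Theta$ if $\hat\Gamma>\varepsilon+\mu$.

Enlarging $S$ without changing the first minimum in Step 2 cannot lower $\hat A_d(S)$. So only the sets $\{j:|\hat Q^d_j|-e_j\ge c\}$ are needed, and there are at most $J$ of them for each $d$. The minimum over $\mathcal I$ is a shortest path through the ordered sample.

**Theorem 3.**

*(i) For all distributions and sample sizes, $\mathbb P(\hat\Gamma\le\Gamma)\ge1-\alpha$.*

*(ii) For fixed $J$ and $c<\Gamma$, $\mathbb P(\hat\Gamma>c)\to1$ as $\min_jn_j\to\infty$. If $Y$ takes $K$ values, then with probability at least $1-\alpha$,*
$$\Gamma-4(K+1)\max_je_j\le\hat\Gamma\le\Gamma.$$

*(iii) Let $Y$ be binary, $J\ge2$, and $n_j=m\ge\log J$ for all $j$. Every level $\alpha$ test of $\Gamma=0$ has power at most $\alpha+\frac12J^{-1/4}$ at some distribution with $\Gamma=\frac14\sqrt{\log J/m}$.*

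Thus $\hat\Gamma/2$ is a lower confidence bound for $\varepsilon^*$. The choice $\varepsilon=\mu=0$ gives a consistent test of the design that is valid in finite samples for any outcome. For fixed $K$, the order $\sqrt{\log J/m}$ cannot be improved as $J$ grows. The constants are conservative, and we do not claim greater power than existing tests at a given sample size.

## 4 Numerical Examples

**Example 1 (Small pairwise violations and a large share of violators).** Take judges $j=0,\dots,100$, and let $x=j/100$ and $p(j)=0.4+0.2x$. Given $D$ and $Z=j$, let $Y$ be uniform on $\{0,\dots,100\}\setminus\{j\}$.

For judges $j<k$, the inequalities of CHMW fail by at most $p(j)/100$ among the treated and $(1-p(k))/100$ among the untreated. Both numbers are below 0.006. Any two judges can be reconciled by letting fewer than 1 percent of the defendants violate exclusion.

Now use all judges. The measure $L^1_j$ puts mass $p(j)/100$ on each $y<j$ and none elsewhere. The measure $L^0_j$ puts mass $(1-p(j))/100$ on each $y>j$ and none elsewhere. Hence
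$$\gamma_1(j)=(0.4+0.2x)(1-x),\qquad\gamma_0(j)=(0.6-0.2x)x,$$
which gives $\Gamma=0.8$ and $\Lambda=0.5$. If monotonicity holds, exclusion fails for at least 80 percent of the defendants, and this bound is attained. Without monotonicity, $0.4\le\varepsilon^*\le0.5$. $\square$

**Example 2 (The propensity ranking can double the share).** Take three judges with propensity scores $\frac12-h$, $\frac12$ and $\frac12+h$, where $0<h<\frac12$. Let $Y=1$ under judge 2 and $Y=0$ under judges 1 and 3.

For the propensity ranking, $L^1_2=L^0_2=0$, so $\Lambda=\Gamma=1$. For the ranking $1\prec3\prec2$, the values of $|L^1_z|+|L^0_z|$ are $\frac12+h$, $\frac12-h$ and $\frac12$, in that order. By (2.5), $\varepsilon^*\le\frac12+h$. $\square$

## 5 Bounds under Other Assumptions

In this section there are finitely many judges, labeled $1,\dots,J$ in the order in which monotonicity is required. If the order is unknown, one takes the best value over all labelings.

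### 5.1 Exclusion for all defendants

A researcher who trusts exclusion may want to attribute every violation to monotonicity. Let $f^d_j$ be the density of $Q^d_j$ with respect to a common measure $\lambda$, and define
$$\Delta_1=\int\max_{j\le k}(f^1_j-f^1_k)\,d\lambda,\qquad\Delta_0=\int\max_{j\le k}(f^0_k-f^0_j)\,d\lambda.$$

**Proposition 2.** *Consider models that reproduce the data and satisfy exclusion for all defendants. Let $M=\{D_1\le\dots\le D_J\}$.*

*(i) Every such model has $\mathbb P(M^c)\ge\max\{\Delta_0,\Delta_1\}$.*

*(ii) Suppose $Y$ is constant on $\{D=1\}$. Such a model exists if and only if $\int\max_jf^0_j\,d\lambda\le1$, and the smallest value of $\mathbb P(M^c)$ is then $\Delta_0$.*

The existence condition is the instrumental inequality of Pearl (1995).

### 5.2 Multivalued treatments

Let $D$ take values in a finite partially ordered set $\mathcal D$. Examples are sentence categories, or combinations of a sentence and a fine. Let $Q_j$ be the law of $(D,Y)$ under judge $j$. On $\mathcal X=\mathcal D\times\mathbb R$, write $(d,y)\sqsubseteq(d',y')$ if $d<d'$ or $(d,y)=(d',y')$. A defendant who satisfies exclusion and $D_1\le\dots\le D_J$ traces a path $x_1\sqsubseteq\dots\sqsubseteq x_J$ across the judges.

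**Theorem 4 (Multivalued treatments).** *Among models that reproduce the data, the largest share of defendants who satisfy both exclusion and $D_1\le\dots\le D_J$ is attained and equals*
$$\theta=\inf_\tau\sum_{j=1}^JQ_j(\tau=j),$$
*where $\tau$ ranges over the Borel maps $\mathcal X\to\{1,\dots,J\}$ that are nondecreasing for $\sqsubseteq$. If $\mathcal D=\{0,1,\dots,\bar d\}$ with the usual order, then*
$$\theta=\min_{1=j_0\le j_1\le\dots\le j_{\bar d+1}=J}\ \sum_{d=0}^{\bar d}\Big|\bigwedge_{j_d\le j\le j_{d+1}}Q^d_j\Big|. \tag{5.1}$$

Whether $\theta=1$ is the question answered by Kwon and Roth (2024) for two judges and by Kaido and Ponomarev (2026) for several. For $J=2$, the first formula is the deficiency form of Strassen's (1965) theorem. The minimum in (5.1) can be found by dynamic programming.

## 6 Conclusion

We have extended the sharp characterization of the judge leniency design from exact validity to the shares of defendants for whom it fails. The bounds use all judges at once and can be far larger than those obtained from pairs. One case remains unresolved. When exclusion is imposed on everyone and the outcome varies under both treatments, Proposition 2(i) bounds the share who violate monotonicity, but we do not claim that this bound is sharp.

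## APPENDIX

## A Proofs of the Main Results

We first record a lemma that replaces differentiation in the propensity score.

**Lemma A.1.** *Let $\mathcal C$ be a totally ordered family of measures on $\mathbb R$ with mass at most one. There is a probability kernel $g$ from $[0,1]$ to $\mathbb R$ such that $\nu=\int_0^{|\nu|}g(v,\cdot)\,dv$ for all $\nu\in\mathcal C$.*

*Proof.* Add the zero measure to $\mathcal C$. The total variation norm of the difference of two members equals the difference of their masses. So each member is determined by its mass $v$, and we call it $\nu_v$.

Extend $v\mapsto\nu_v$ to the closure of the set of masses by taking limits in total variation. Interpolate linearly across the gaps of this closure. Above its largest point $\bar v$, set $\nu_v=\nu_{\bar v}+(v-\bar v)\delta_{y_0}$ for a fixed outcome $y_0$. The resulting family is nondecreasing on $[0,1]$ and has $|\nu_v|=v$.

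The function $(v,y)\mapsto\nu_v((-\infty,y])$ has nonnegative rectangle increments. It is Lipschitz in $v$ and right-continuous in $y$. It is therefore the distribution function of a pair whose first coordinate is uniform. Let $g$ be the conditional law of the second coordinate given the first. $\square$

### A.1 Proof of Theorem 1

**Part (i).** Let $G^d_z(B)=\mathbb P(R,\ D_z=d,\ Y_d\in B)$. Since the model reproduces the data and exclusion holds on $R$, we have $G^d_z\le Q^d_z$. Since $R\subseteq M$, $G^1_z$ is nondecreasing and $G^0_z$ is nonincreasing along $\preceq$. Hence $G^d_z\le L^d_z$, and
$$\gamma_d(z)\le|Q^d_z|-|G^d_z|=\mathbb P(R^c,D_z=d).$$
For $z\preceq z'$,
$$\mathbb P(R^c,D_z=1)+\mathbb P(R^c,D_{z'}=0)\le\varepsilon+\mathbb P(D_z=1,D_{z'}=0). \tag{A.1}$$
The last probability is zero if $z=z'$, which gives (2.2). In general it lies between $p(z)-p(z')$ and $\mu$, which gives (2.3) and (2.4).

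**Part (ii).** We split the defendants into three classes of sizes $1-\varepsilon$, $\varepsilon-\mu$ and $\mu$. We first choose the masses $t(z)$, $u(z)$ and $r(z)$ that judge $z$ treats in these classes.

Put $a(z)=\min\{|L^1_z|,1-\varepsilon\}$ and $b(z)=|L^0_z|$. Then $a$ is nondecreasing and $b$ is nonincreasing along $\preceq$. Define
$$u(z)=\sup_{w\preceq z}\,[p(w)-a(w)-\mu]^+,$$
$$t(z)=\sup_{w\preceq z}\ \max\{0,\ 1-\varepsilon-b(w),\ p(w)-\mu-u(w)\},$$
and $r=p-t-u$. The functions $u$ and $t$ are nondecreasing functions of $\rho(z)$, so they are Borel.

*Step 1. We show that*
$$u(z)\le\min\{\varepsilon-\mu,\ p(z),\ \varepsilon-\gamma_0(z)\}. \tag{A.2}$$
All three bounds are nonnegative, the last by (2.2). For $w\preceq z$,
$$p(w)-a(w)-\mu=\max\{\gamma_1(w),\ p(w)-1+\varepsilon\}-\mu.$$
This is at most $\varepsilon-\mu$ by (2.2). It is at most $p(z)$ by (2.4) and $a\ge0$. For the third bound, (2.3) gives $\gamma_1(w)-\mu\le\varepsilon-\gamma_0(z)$, while (2.4) gives
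$$p(w)-1+\varepsilon-\mu\le p(z)-1+\varepsilon\le\varepsilon-\gamma_0(z).$$

*Step 2. We show that, for $w\preceq z$,*
$$u(z)-u(w)\le p(z)-p(w)+\mu. \tag{A.3}$$
The right side is nonnegative by (2.4). It therefore suffices to consider positive terms in the supremum defining $u(z)$ that are indexed by $x$ with $w\preceq x\preceq z$. Since $u(w)\ge p(w)-a(w)-\mu$ and $a(w)\le a(x)$,
$$p(x)-a(x)-\mu-u(w)\le p(x)-p(w)\le p(z)+\mu-p(w).$$

*Step 3. We show that $t(z)\le a(z)$ and $t(z)\le p(z)-u(z)$.*

Fix $w\preceq z$ and consider the three terms in the definition of $t$. Each is at most $a(w)\le a(z)$. This is clear for the first, follows from (2.2) for the second, and follows from the definition of $u$ for the third.

Each term is also at most $p(z)-u(z)$. For the first, use (A.2). For the second, (A.2) gives
$$1-\varepsilon-b(w)\le1-\varepsilon-b(z)=p(z)+\gamma_0(z)-\varepsilon\le p(z)-u(z).$$
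For the third, use (A.3).

Combining these bounds with the term $w=z$ in the definition of $t$, we obtain
$$0\le t\le\min\{|L^1_z|,1-\varepsilon\},\quad 1-\varepsilon-t\le|L^0_z|,\quad 0\le u\le\varepsilon-\mu,\quad 0\le r\le\mu. \tag{A.4}$$

*Step 4. Construction of the model.* As in Kitagawa (2015) and CHMW, we attach outcomes to a latent threshold. Let $V$ be uniform on $(0,1]$, and let $R=\{V\le1-\varepsilon\}$ and $M=\{V\le1-\mu\}$. Set $D_z=1$ if and only if
$$V\in(0,t(z)]\ \cup\ (1-\varepsilon,\,1-\varepsilon+u(z)]\ \cup\ (1-\mu,\,1-\mu+r(z)].$$
By (A.4), the three intervals lie in the three respective classes. Hence $\mathbb P(D_z=1)=p(z)$. Monotonicity along $\preceq$ holds on $M$ because $t$ and $u$ are nondecreasing.

Apply Lemma A.1 to the families $\{L^1_z\}$ and $\{L^0_z\}$ to obtain kernels $g_1$ and $g_0$. On $R$, draw $Y_1$ from $g_1(V,\cdot)$ and $Y_0$ from $g_0(1-\varepsilon-V,\cdot)$, and set $Y_d(z)=Y_d$. With $G^d_z$ as in part (i), (A.4) gives
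$$G^1_z=\int_0^{t(z)}g_1(v,\cdot)\,dv\le L^1_z\le Q^1_z,\qquad G^0_z=\int_0^{1-\varepsilon-t(z)}g_0(v,\cdot)\,dv\le L^0_z\le Q^0_z.$$

The residual $Q^d_z-G^d_z$ is thus a nonnegative kernel, and its mass is $\mathbb P(R^c,D_z=d)$. Let $\xi$ be uniform and independent of $V$. On $R^c$, let $Y_d(z)$ be the $\xi$-quantile of the normalized residual, or $y_0$ if the residual is zero. This is jointly measurable, and the model reproduces the data. Finally, draw $Z$ independently of all these variables. $\square$

### A.2 Proof of Theorem 2

Suppose $(\varepsilon,\mu)\in\Theta$. Take a model and a ranking that witness this, and define $G^d_z$ as above. We claim that
$$A_d(S)\le\varepsilon,\qquad A_1(S_1)+A_0(S_0)\le\varepsilon+\mu\quad\text{if }S_0\cap S_1\ne\emptyset. \tag{A.5}$$

Let $w\in S_0\cap S_1$ and $\eta>0$. The measures $G^1_z$, $z\in S_1$, are totally ordered. By Lemma A.1 they have a common lower bound of mass $m_1=\inf_{z\in S_1}|G^1_z|$. Hence $|\bigwedge_{z\in S_1}Q^1_z|\ge m_1$.

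Choose $z\in S_1$ with $|G^1_z|\le m_1+\eta$. Replacing $z$ by $w$ if necessary, we may assume $z\preceq w$. Then
$$A_1(S_1)\le p(z)-|G^1_z|+\eta=\mathbb P(R^c,D_z=1)+\eta.$$
In the same way there is $z'\succeq w$ with $A_0(S_0)\le\mathbb P(R^c,D_{z'}=0)+\eta$. Use (A.1) and let $\eta\to0$ to obtain the second inequality in (A.5). The first follows from the same two bounds with $S_0=S_1=S$.

For the propensity ranking,
$$\gamma_1(z)=A_1(\{p\ge p(z)\}),\qquad\gamma_0(z')=A_0(\{p\le p(z')\}). \tag{A.6}$$
The two sets intersect when $p(z)\le p(z')$. So (A.5) proves the first claim of (i). The second claim is Theorem 1(ii) with $\rho=p$, for which (2.4) is automatic.

For (ii), note that $\Lambda\le\Gamma$. Also $\Gamma\le1$, because $\gamma_1(z)+\gamma_0(z')\le p(z)+1-p(z')$. Hence $(\Gamma,0)\in\Theta$, and this point minimizes $\varepsilon+\mu$ by (i). Applying (A.5) at this point gives "$\ge$" in (2.6), and (A.6) gives "$\le$".

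For (iii), any point of $\Theta$ has $2\varepsilon\ge\varepsilon+\mu\ge\Gamma$. Formula (2.5) gives $\varepsilon^*\le\Lambda$. Letting $h\to0$ in Example 2 shows that the constant is optimal.

For (iv), one of $\gamma_0$ and $\gamma_1$ vanishes identically under the propensity ranking. Then $\max\{\Lambda_0,\Lambda_1\}=\Lambda=\Gamma$, and (i) applies. $\square$

### A.3 Proof of Proposition 1

*Fixed $K$.* Call $(s^0,s^1)\in\mathbb R^K\times\mathbb R^K$ a *state* if each coordinate $s^d(y)$ is one of the numbers $Q^d_j(\{y\})$. There are at most $J^{2K}$ states. Say that judge $j$ *covers* a state if $Q^0_j\ge s^0$ and $Q^1_j\ge s^1$.

We claim that $\varepsilon^*\le1-c$ if and only if there is a sequence of states $(s^0_i,s^1_i)_{i=1}^I$ with the following properties:

- $s^0_i$ is nonincreasing and $s^1_i$ is nondecreasing in $i$;
- $|s^0_i|+|s^1_i|\ge c$ for all $i$;
- every judge covers some state in the sequence.

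Given an optimal ranking in (2.5), list the states $(L^0_j,L^1_j)$ in the order of the ranking. Conversely, given a sequence, let $\rho(j)$ be the index of a state covered by $j$. Then $L^d_j\ge s^d_{\rho(j)}$, and (2.5) applies.

Given the first property, judge $j$ covers some state if and only if $Q^1_j\ge s^1_1$, $Q^0_j\ge s^0_I$, and, for each $i<I$, either $Q^0_j\ge s^0_i$ or $Q^1_j\ge s^1_{i+1}$. Necessity follows from monotonicity of the sequence. For sufficiency, take the first $i$ with $Q^0_j\ge s^0_i$.

These conditions involve only the endpoints and consecutive states. Existence of a sequence is thus a path problem in a graph with at most $J^{2K}$ nodes. There are at most $J^{2K}$ values of $c$ to try.

*Hardness.* A path decomposition of a graph is a sequence of vertex sets such that each edge lies in one of them and each vertex appears in consecutive sets. The pathwidth $\mathrm{pw}$ is the smallest possible size of the largest set, minus one. Computing it is NP-hard (Arnborg, Corneil and Proskurowski, 1987).

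Take a graph with vertex set $N$, where $|N|=n\ge3$ and no vertex is isolated. Create one judge for each edge $e$. Under that judge, let $(D,Y)$ be uniform on $\{0,1\}\times(N\setminus e)$.

Breaking ties in a ranking can only enlarge $L^0$ and $L^1$, so consider a strict order $e_1,\dots,e_J$. Let $B_j$ be the set of vertices that lie both in some $e_i$ with $i\le j$ and in some $e_k$ with $k\ge j$. Then
$$|L^1_{e_j}|+|L^0_{e_j}|=\frac{n-|B_j|}{2(n-2)}.$$
The sets $B_j$ form a path decomposition. Conversely, given any path decomposition, assign each edge to a set containing it and order the edges accordingly. Then $B_j$ is contained in the set assigned to $e_j$. By (2.5),
$$\varepsilon^*=1-\frac{n-1-\mathrm{pw}}{2(n-2)}.\qquad\square$$

### A.4 Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. Each event $\{D=d,Y\in I\}$, with $I$ an interval, is an interval event for the scalar $2D+\Phi(Y)$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $n$ draws has uniform error above $x$ with probability at most $2e^{-2nx^2}$. Apply it with $x=e_j/2$ and sum over judges. With probability at least $1-\alpha$,
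$$|\hat Q^d_j(I)-Q^d_j(I)|\le e_j\quad\text{for all }j,d,I. \tag{A.7}$$

**Part (i).** On (A.7), the first minimum in $\hat A_d(S)$ is at most $\min_{j\in S}|Q^d_j|$. For any partition, the sum is at least
$$\sum_I\min_{j\in S}Q^d_j(I)\ge\Big|\bigwedge_{j\in S}Q^d_j\Big|.$$
Since $A_d(S)\ge0$, we get $\hat A_d(S)\le A_d(S)$. Now use (2.6).

**Part (ii).** Let $\bar e=\max_je_j$, and let $\eta$ be the supremum of the left side of (A.7). For any partition into $k$ intervals,
$$\hat A_d(S)\ge\min_{j\in S}|Q^d_j|-\sum_I\min_{j\in S}Q^d_j(I)-(k+1)(\bar e+\eta).$$
Finite unions of intervals approximate Borel sets under $\sum_jQ^d_j$. So the sum can be made arbitrarily close to $|\bigwedge_{j\in S}Q^d_j|$. Since $\bar e+\eta\to0$ in probability, the first claim follows from (2.6).

If $Y$ takes $K$ values, a partition into $K$ intervals makes the sum exact. On (A.7) we have $\eta\le\bar e$, which gives the second claim.

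**Part (iii).** Under the null distribution $P_0$, let $(D,Y)$ be uniform on $\{0,1\}^2$ for every judge. Let $h=\frac14\sqrt{\log J/m}$, so that $h\le\frac14$. Obtain $P_j$ by changing the two treated cells of judge $j$ to $\frac14+h$ and $\frac14-h$. Then $\Gamma=h$ under $P_j$.

The $J$ likelihood ratios are independent under $P_0$, and each has second moment $(1+8h^2)^m\le J^{1/2}$. The chi-square divergence of $J^{-1}\sum_jP_j$ from $P_0$ is therefore at most $J^{-1/2}$. The total variation distance is at most $\frac12J^{-1/4}$. This bounds the average power over the $P_j$ by $\alpha+\frac12J^{-1/4}$. $\square$

### A.5 Proof of Proposition 2

**Part (i).** For $j\le k$, exclusion gives
$$Q^0_k(B)-Q^0_j(B)\le\mathbb P(Y_0\in B,\ D_j=1,\ D_k=0)\le\mathbb P(Y_0\in B,\ M^c).$$
Partition the outcomes according to the pair $(j,k)$ that maximizes $f^0_k-f^0_j$, and sum. This gives $\Delta_0\le\mathbb P(M^c)$. The argument for $\Delta_1$ is symmetric.

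**Part (ii).** Every $Q^0_j$ lies below the law of $Y_0$, so the condition is necessary. For sufficiency, put
$$F_j=\max_{k\ge j}f^0_k,\qquad\delta=\max_j(F_j-f^0_j),\qquad h_j=(F_j-\delta)^+.$$
Then $h_j$ is nonincreasing in $j$, $0\le f^0_j-h_j\le\delta$, $h_1=F_1-\delta$, and $\int\delta\,d\lambda=\Delta_0$.

Let a mass $1-\int F_1\,d\lambda$ of defendants be always treated. Give the others a pair $(Y_0,U)$, distributed as the product of $\lambda$ and Lebesgue measure on $\{(y,u):0<u\le F_1(y)\}$. Judge $j$ releases such a defendant if
$$U\le h_j\quad\text{or}\quad h_1<U\le h_1+f^0_j-h_j,$$
with all functions evaluated at $Y_0$. Let $Y_1$ be the observed constant. This reproduces the data. Monotonicity can fail only on $\{U>h_1\}$, which has probability $\Delta_0$. $\square$

### A.6 Proof of Theorem 4

*Upper bound.* For a path $x_1\sqsubseteq\dots\sqsubseteq x_J$, the map $j\mapsto\tau(x_j)$ is a nondecreasing map of $\{1,\dots,J\}$ into itself. It therefore has a fixed point. So each defendant who satisfies both assumptions has $\tau(x_j)=j$ for some $j$, and the share of such defendants is at most $\sum_jQ_j(\tau=j)$.

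*Attainment for a finite outcome set.* Form a network with nodes $(j,x)$ of capacity $Q_j(\{x\})$, and with arcs from $(j,x)$ to $(j+1,x')$ whenever $x\sqsubseteq x'$. By the max-flow min-cut theorem with node capacities (Ford and Fulkerson, 1962), there exist:

- a measure $\pi$ on nondecreasing paths whose $j$th marginal is at most $Q_j$;
- sets $C_j$ such that every nondecreasing path has $x_j\in C_j$ for some $j$, and $|\pi|=\sum_jQ_j(C_j)$.

Let $U_0$ be the whole space. Let $U_j$ be the set of $x$ for which some path $x_1\sqsubseteq\dots\sqsubseteq x_j\sqsubseteq x$ has $x_i\notin C_i$ for all $i\le j$. These are decreasing upper sets, and $U_J=\emptyset$.

If $x\in U_{j-1}\setminus C_j$, extending the path by $x$ shows that $x\in U_j$. Hence $\tau(x)=\min\{j:x\notin U_j\}$ is nondecreasing, and $\{\tau=j\}\subseteq C_j$. This gives $|\pi|\ge\theta$.

*General outcomes.* Partition $\mathbb R$ into $n$ intervals on each of which $\Phi$ varies by at most $1/n$. Apply the finite case to the coarsened outcome. A nondecreasing map of the cells defines a nondecreasing map of $\mathcal X$, so the resulting measure has mass at least $\theta$.

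Given a path of cells, draw each $x_j$ from $Q_j$ conditioned on its cell. This yields measures $\pi_n$ on $\mathcal X^J$ with marginals at most $Q_j$. They are tight, so a subsequence has a weak limit $\pi$. The limit has mass at least $\theta$ and marginals at most $Q_j$.

Under $\pi_n$, either $d_j<d_{j+1}$, or $d_j=d_{j+1}$ and $|\Phi(y_j)-\Phi(y_{j+1})|\le1/n$. These conditions define closed sets that decrease in $n$. Hence $\pi$ is carried by nondecreasing paths.

On such a path, set $D_j=d_j$ and $Y_d=y_j$ whenever $d_j=d$, and fix the other potential outcomes at $y_0$. This is well defined and satisfies both assumptions. For the remaining mass $1-|\pi|$, draw the responses to the judges independently from the normalized residual marginals. The model reproduces the data.

*Formula (5.1).* A map $\tau$ is nondecreasing if and only if there are indices $1=j_0\le\dots\le j_{\bar d+1}=J$ with $j_d\le\tau(d,\cdot)\le j_{d+1}$ for each $d$. Given these indices, the sum is minimized by choosing $\tau(d,y)$ to minimize the density $f^d_j(y)$ over $j_d\le j\le j_{d+1}$. $\square$
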